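# Gap-ETH-Tight Approximation Schemes for Packing an Area with Squares, Cubes, and Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifting strategy of Hochbaum and Maass packs $k\times k$ squares into an area made of $n$ grid cells with performance ratio $1+1/l$. We ask how the best running time depends jointly on $l$ and $k$, and whether it matters that the objects are squares. Let the objects be translates of $kK$, where $K$ is a fixed convex lattice polygon or a unit cube in fixed dimension $d\ge2$. The ratio $1+1/l$ is attainable in time $2^{O(E)}n^{O(1)}$, where $E=l\cdot\min(l,\log k)$ if $K$ is a parallelogram and $E=l^{d-1}\log k$ otherwise. Under the Gap Exponential Time Hypothesis, and for $k$ above a constant, these exponents are optimal up to a constant factor.

Two consequences follow under the same hypothesis. Square packing, although planar, has no scheme running in time $2^{o(l^2)}n^{O(1)}$. Parallelograms are the only shapes in this class for which $l$ can be removed from the exponent of $n$.

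Categories and Subject Descriptors: F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Packing, shifting strategy, efficient approximation scheme, conditional lower bound

## 1. Introduction

This paper concerns the running time needed to pack equal objects almost optimally into a given area. The basic example comes from VLSI: as many $k\times k$ arrays as possible are to be cut from the $n$ working chips on a wafer. The problem is NP-hard already for $k=2$ [8], even in areas without holes [1]. Hochbaum and Maass [9] approximate it within $1+1/l$ in time $n^{O(l^2)}$. They remark that their method extends to other shapes and to higher dimensions, and they ask for local algorithms faster than enumeration.

We treat these extensions together. Fix a shape $K$, either the unit cube in dimension $d\ge 2$ or a convex polygon with integer vertices. An instance consists of an integer $k\ge2$ and an *area*, given as a union of $n$ *cells*. For cubes the cells are unit cubes of the integer grid. For polygons they are lattice triangles of area $1/2$, which may overlap. The area may have holes. The goal is to place in it a maximum number of translates $kK+t$, $t\in\mathbb Z^d$, with disjoint interiors. Thus $k$ measures how finely an object can be positioned relative to its size.

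A scheme is *efficient* if it runs in time $f(l)n^{O(1)}$. When the objects must be chosen from an explicit list of candidates, the situation is well understood. Dynamic programming gives time $n^{O(l)}$ in the plane [2], and Marx [12, 13] showed that this is essentially optimal under standard hypotheses. Cáceres, Kisfaludi-Bak, and Odak [5] recently proved the corresponding bound $n^{\Omega(l^{d-1})}$ for unit balls in every dimension. These lower bounds do not transfer to our problem, because an area that contains two candidates may contain many unwanted positions between them. The difference is real: Browne et al. [4] have found an efficient scheme for squares in polygonal domains, whose dependence on $l$ is $2^{O(l^2\log l)}$. For constant $k$, dynamic programming needs only $2^{O(l)}$. One may therefore hope for $2^{O(l)}$ for all $k$, and for efficient schemes for other shapes.

We show that both hopes fail, and we determine the correct exponent. It is

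$$E(l,k)=\begin{cases} l\cdot\min(l,\log k)&\text{if $K$ is a parallelogram (in particular, a square)},\\ l^{\,d-1}\log k&\text{for every other polygon, and for cubes with $d\ge3$.}\end{cases}$$

Time $2^{O(E)}n^{O(1)}$ suffices. Under the Gap Exponential Time Hypothesis (Gap-ETH), time $2^{o(E)}n^{O(1)}$ does not, however $k$ grows with $l$, subject to the mild conditions of Theorem 7.2. For squares, then, each additional bit of resolution costs a factor $2^{\Theta(l)}$ until $\log k$ reaches $l$, after which the cost stops growing. For the other shapes it never stops.

The upper bounds adapt ideas from [2] and [4]; the contribution of this paper is the lower bounds. We borrow three ideas for them. Bundling many wires of a formula at one grid point is the method of [5]. Marx, Pilipczuk, and Pilipczuk [14] used gadgets of exponential size carrying many bits to rule out a subexponential parameterized algorithm for planar Steiner tree. Abrahamsen and Stade [1] exploited the fact that horizontal and vertical pushes between squares cross without interacting.

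Section 2 gives the algorithms. Section 3 converts a formula into systems of inequalities on a grid, and Section 4 proves the "confinement lemma," which excludes unwanted positions. The systems are built from cubes in Section 5 and from polygons in Section 6. The lower bounds follow in Section 7, and Section 8 lists open cases.

We write OPT for the size of an optimal packing, and logarithms are binary. Implicit constants may depend on $K$. The norm $\|\cdot\|$ has unit ball $K-K$, so $kK+p$ and $kK+q$ have disjoint interiors exactly when $\|p-q\|\ge k$.

## 2. The Shifting Strategy with Faster Local Algorithms

THEOREM 2.1. *Performance ratio $1+1/l$ can be attained in time $2^{O(E(l,k))}n^{O(1)}$.*

PROOF. We may assume $k=O(n)$, since otherwise no object fits. Let $D=O(k)$ be an integer larger than the extent of $kK$ along every axis, and let $L=d(l+1)$. Consider the $L$ grids of windows of side $LD$ obtained by shifting one such grid by multiples of $(D,\dots,D)$. Each object is cut by at most $d$ of them. Hence some grid leaves a fraction $l/(l+1)$ of an optimal packing uncut, and it suffices to pack each window optimally.

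Call $t$ the position of the object $kK+t$. Divide the positions in a window into slabs of thickness $D$. A slab consists of $O(l^{d-1})$ cubes of side $D$, and a packing uses $O(1)$ of the $D^d$ positions in each cube. So a slab has $k^{O(l^{d-1})}$ packings. Only consecutive slabs interact, and dynamic programming takes time $k^{O(l^{d-1})}n^{O(1)}$.

For a parallelogram we must also achieve $2^{O(l^2)}n^{O(1)}$. Use coordinates $(x,y)$ in which $K$ is a unit square. The permitted positions form $O(1)$ cosets of the integer lattice of these coordinates. Classify the positions by coset and by half-open $k\times k$ box. There are $O(l^2)$ classes, each used at most once and each interacting with $O(1)$ others. Guess the classes used. For each interacting pair, also guess which of the four separating inequalities, such as $x+k\le x'$, holds. There are $2^{O(l^2)}$ guesses.

For each class used, introduce Boolean variables for the statements $x\ge s$ and $y\ge s$, with the implications that make them consistent. A separating inequality is then a set of implications. A position is illegal if its square contains a forbidden point $(\xi,\eta)$, that is, if $\xi-k\le x\le\xi$ and $\eta-k\le y\le\eta$. Within a class, $x$ and $y$ range over intervals shorter than $k$, so both conditions are one-sided. The illegal positions therefore form a union of quadrants, each of which is excluded by a clause with two literals. Every guess is thus an instance of 2-SAT. Q.E.D.

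## 3. Local Systems of Inequalities

A *formula* will mean a CNF formula with at most three literals per clause and at most three occurrences of each variable. Gap-ETH [7, 11] implies the following statement (see [5, Lemma 3]), which is all that we use.

> There is $\delta>0$ such that no algorithm running in time $O(2^{\delta N})$ distinguishes satisfiable formulas with $N$ clauses from those in which every assignment violates at least $\delta N$ clauses.

A *local system* of order $m$ and range $M$ has *sites* $\{1,\dots,m\}^d$. Every site has the same constant number of variables, numbered consecutively. Each variable takes its value in a nonempty *list* of integers from $[-M,M]$. Every site also has $O(1)$ constraints, on variables of that site and of adjacent sites. A *term* is a variable or its negative, and the terms in one constraint belong to distinct variables. We need three types of system.

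- **Type S** ($d=2$). The constraints are $y+c\le y'$ and $\min(y,\,y'+c)\le y''$, where $y,y',y''$ are terms and $c$ is an integer with $|c|\le M$. In the second form, the three variables belong to one site and their numbers increase.
- **Type T** (any $d\ge 2$). Each site has one variable, whose list is nonnegative. The constraints are $\varphi(z)\le\psi(z')$ for adjacent sites, where $\varphi,\psi$ are arbitrary tables with values in $\{0,\dots,M\}$.
- **Type L** ($d=2$). Each constraint says that a sum of two or three terms is at most $0$.

LEMMA 3.1. *Fix a type. Let $m\ge2$ and $b\ge1$, with $b\le m$ for type S. From a formula with at most $bm^{d-1}$ clauses one can construct, in time $m^{O(1)}2^{O(b)}$, a local system of order $O(m)$ and range $2^{O(b)}$ with the following properties. It is solvable if the formula is satisfiable. Any assignment violating $s$ of its constraints yields a truth assignment violating $O(bs)$ clauses.*

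PROOF. *Type S.* Split the Boolean variables into at most $3m$ groups of size at most $b$. Say that two clauses clash if they contain variables from a common group. A clause clashes with fewer than $9b$ others. Color the clauses greedily with $9b$ colors, and split the color classes into groups of size at most $b$. This gives at most $m+9b\le10m$ groups of clauses.

Give each group of variables a vertical line of sites, and each group of clauses a horizontal line. Put $M=2^{3b+1}$. For each occurrence of a variable in a clause, place a *switch* $\gamma$ at the site where their lines meet. Its list is $\{-M,M\}$, and it stands for the truth value of the variable. A site has at most three switches, since they all come from one clause. A line has at most $3b$ switches.

Along each line run a chain of *counters*, four per site, with values in $\{0,\dots,2^{3b}-1\}$. At each site, number the switches first and then the counters in chain order. To the $t$th switch $\gamma$ of the line assign its own pair $z,z'$ of consecutive counters at the same site. With $w=2^{t-1}$, impose

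$$z\le z',\qquad z'-w\le z,\qquad \min(\gamma,\,z+w)\le z',\qquad \min(-\gamma,\,-z)\le -z'. \tag{3.1}$$

These constraints say that $z'=z+w$ if $\gamma=M$, and $z'=z$ if $\gamma=-M$. All other consecutive counters are required to be equal. The first counter has list $\{0\}$, so the last one spells out the switches of the line in binary.

Restrict the list of the last counter to the admissible patterns. On a vertical line, a pattern is admissible if the switches of each Boolean variable agree. On a horizontal line, it is admissible if every clause is satisfied by its own switches. A satisfying truth assignment clearly gives a solution.

Conversely, call a line *sound* if all constraints of its chain hold. Give each Boolean variable on a sound line the common value of its switches, and set the others arbitrarily. A clause is satisfied if its own line and the lines of its variables are sound. Each violated constraint spoils one line, and hence at most $3b$ clauses.

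*Type T.* Let $X=\{1,\dots,m\}^{d-1}$, identified with the bottom face of the grid. Give each clause and each Boolean variable a home in $X$, with at most $b$ clauses and $3b$ variables per point. The occurrences form a bipartite multigraph of degree at most $9b$ on two copies of $X$. By König's edge coloring theorem, it is covered by $9b$ permutations of $X$.

We use the classical routing lemma [3]: a permutation of $Y\times Z$ is a product of three permutations, of which the first and last change only the $Z$-coordinate and the middle one changes only the $Y$-coordinate. By induction, a permutation of $X$ is a product of $2d-3$ permutations that each change a single coordinate. If $\pi$ changes only coordinate $r$, join $x$ to $\pi(x)$ by ascending to height $x_r$, moving along axis $r$, and descending. Each site lies on at most three of these walks. Altogether, every occurrence receives a walk from the home of its variable to the home of its clause, and each site lies on $O(b)$ walks.

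The variable of a site encodes truth values for all Boolean variables whose walks visit it. For adjacent sites, two table inequalities state that the shared Boolean variables agree. A further constraint $\varphi(z)\le0$ states that all clauses at home at the site are true. A satisfying truth assignment gives a solution. Conversely, read each Boolean variable at its home. A clause can then be false only if a violated constraint involves a site on one of its walks. Each constraint accounts in this way for $O(b)$ clauses.

*Type L.* Start from type T with $d=2$, and replace each variable $z$ by $Z=(M+1)z$. For each table $\varphi$ applied to $z$, add a variable $w$ with list $\{0,\dots,M\}$ and a variable $v$ with list $\{(M+1)t+\varphi(t)\}$, where $t$ runs over the list of $z$. The equation $v=Z+w$, written as two inequalities, forces $w=\varphi(z)$. A table constraint then becomes $w-w'\le0$. Q.E.D.

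**The layout.** We draw a local system on the integer grid, first for $d=2$. Cut the plane into blocks of a large constant size, one per site, with a margin of two blocks.

A variable of site $(i,j)$ receives two horizontal segments on consecutive grid lines, its first and second *bar*. They run from block $(i-2,j)$ to block $(i+2,j)$. Their height in the block is determined by $i\bmod5$ and the number of the variable, and it increases with that number. Two vertical segments of length one, the *clamps*, join their left ends and their right ends, on grid lines reserved for clamps.

A constraint of site $(i,j)$ receives a vertical segment in block column $i$, on a line determined by its own number and by $j\bmod 3$. It runs from the lowest to the highest of the first bars of its variables, and it may cross other bars. Clamps and constraint segments are both called *posts*. Finally, each first bar has an interior *list point*, on a vertical line that carries no post.

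For $d\ge3$ only type T occurs. Place the bars identically in every layer, and draw the constraints within a layer as above. A constraint between two layers becomes a post of length one joining corresponding first bars, at a point reserved for it.

In all cases the bars are pairwise disjoint, the posts are pairwise disjoint, and every segment has bounded length.

A bar will carry a number at each grid point, nondecreasing from left to right. Write $z$ and $\bar z$ for the numbers on the two bars of a variable. The left clamp will enforce $z+\bar z\ge0$, and the right clamp $z+\bar z\le0$. Together these conditions force both bars to be constant.

## 4. The Confinement Lemma

Let $\Lambda$ be a lattice such that any two translates $K+\lambda$, $\lambda\in\Lambda$, are disjoint or share just one point, a vertex of both. Let $S\subset\Lambda$ be finite. For each $\lambda\in S$, choose a *center* $p_\lambda\in\mathbb Z^d$ and a compact set $U_\lambda$ of *displacements*. The *room* of $\lambda$ is $p_\lambda+U_\lambda+kK$, and our areas will be unions of rooms. A point $w\in K$ is *free at $\lambda$* if $\lambda+w$ lies in no $K+\mu$ with $\mu\in S\setminus\{\lambda\}$.

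LEMMA 4.1 (THE CONFINEMENT LEMMA). *There is $\zeta\in(0,1/4)$, depending only on $K$ and $\Lambda$, with the following property. Suppose that for all $\lambda,\mu\in S$ and $u\in U_\lambda$,*

$$\|p_\lambda-p_\mu-k(\lambda-\mu)\|\le\zeta k\|\lambda-\mu\|,\qquad \|u\|\le\zeta k. \tag{4.1}$$

*Then every real translate of $kK$ in the union of the rooms has the form $p_\lambda+u+kK$, with $\lambda\in S$ and $\|u\|\le k/4$. Moreover, $u+kw\in U_\lambda+kK$ whenever $w$ is a vertex or a face centroid of $K$ that is free at $\lambda$.*

PROOF. Scale so that $k=1$. Choose $\rho\in(0,1/2)$ such that every vertex and face centroid of $K$ has distance at least $\rho$ from every $K+\mu$, $\mu\in\Lambda$, that does not contain it. We prove the first assertion with the stronger bound $\|u\|\le\rho/2$.

Suppose it fails for a sequence of configurations with $\zeta\to0$. Normalize each so that the offending translate $K+t$ meets the room of $0$, and $p_0=0$. Then $t$ is bounded, and so are the indices of the rooms that $K+t$ meets. Along a subsequence these indices form a fixed finite set $S_0$, and $t\to t^*$. Hence $K+t^*\subseteq\bigcup_{\mu\in S_0}(K+\mu)$.

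Remove from the interior of $K+t^*$ the finitely many points shared by two of the sets $K+\mu$. What remains is connected, so it lies in a single $K+\mu$. Thus $t^*=\mu$ and $t-p_\mu\to0$, a contradiction.

For the second assertion, the point $p_\lambda+u+w$ lies in some room, say that of $\mu$. By (4.1), the distance from $\lambda+w$ to $K+\mu$ is at most $\rho/2+O(\zeta)<\rho$. So $\lambda+w\in K+\mu$, and $\mu=\lambda$ because $w$ is free. Q.E.D.

We say that the object *occupies* room $\lambda$ with displacement $u$. No two objects of a packing occupy the same room. We shall use two consequences.

**(a)** If a linear functional $\nu$ attains its maximum over $K$ on a face whose centroid is free, then $\nu(u)\le\max\nu(U_\lambda)$. Facet centroids are always free. Hence $\|u\|=O(\max_{u_0\in U_\lambda}\|u_0\|)$, and $u=0$ if $U_\lambda=\{0\}$. For cubes, $u$ lies in the bounding box of $U_\lambda$.

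**(b)** If the vertex $w$ is free, then $u-u_0\in k(K-w)$ for some $u_0\in U_\lambda$.

We attach $O(1)$ rooms to each bar and post of the layout, each room to at most one bar and one post. A segment is *full* if all its rooms are occupied. The rooms *implement* the system if they satisfy (4.1) and the following two conditions.

1. Consider any packing, with real translations allowed. A full bar carries nondecreasing numbers, and the number at a list point belongs to the list. A full post enforces its inequality on the numbers at the points where it meets the bars involved.
2. Every solution of the system gives a packing with integer translations that occupies all rooms.

## 5. Packing with Squares and with Cubes in Arbitrary Dimensions

THEOREM 5.1. *Let $K$ be the unit cube. There is a constant $C$ such that for $k\ge CM$, every system of range $M$ can be implemented if it has type S and $d=2$, or type T and $d\ge3$.*

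PROOF. *The rooms.* For $1\le r\le d$, let $e_r$ be the vector whose first $r-1$ coordinates are $-1$ and whose other coordinates are $1$. Let $\Lambda$ be the lattice they generate. All coordinates of a vector in $\Lambda$ have the same parity. A nonzero vector therefore either has norm at least $2$ or lies in $\{\pm1\}^d$, so Lemma 4.1 applies.

In a vector $\sum c_re_r$, coordinates $r$ and $r-1$ differ by $2c_r$, and the first and last coordinates sum to $2c_1$. Thus $|c_r|\le\|\sum c_re_r\|$ for all $r$.

For each grid point $x$ of the layout, put a *joint* $\sum4x_re_r$ into $S$. For each unit edge of a bar or post, add the three lattice points between its joints, called *sliders*. These five points form a *rod*.

Suppose two points of $S$ are at distance $1$. Their coefficients differ by at most $1$. Each point has at most one coefficient not divisible by $4$, so at most two coefficients differ. By parity exactly one does, and the points are consecutive on a rod.

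Put $A=5M$ and $p_\lambda=(k-A)\lambda$. All displacements will be $O(M)$. For large $C$, therefore, (4.1) holds, and only objects consecutive on a rod can overlap. On a rod in direction $e_r$, describe a displacement $u$ by the coordinates $v_j=(e_r)_ju_j$. Consecutive objects with displacements $v,v'$ have disjoint interiors exactly when

$$\max_j\,(v'_j-v_j)\ge A. \tag{5.1}$$

*Antichains.* For $\sigma\in\{\pm1\}^d$, order vectors by comparing $\sigma_ju_j$ in every coordinate. Suppose that $\lambda\pm\sigma\notin S$ and that $U_\lambda$ is an antichain in this order. Two opposite vertices of $K$ are then free. By (b), the displacement of an occupant lies between two elements of $U_\lambda$, so it belongs to $U_\lambda$.

*Rods.* Let $a,a'$ be integer vectors with entries in $[-A,A]$. Put $h=\max_{j\ge2}a_j$ and $s=4A+a'_1-h$, so that $s\ge2A$. In $v$-coordinates, give the three sliders the displacements

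$$t_1\mathbf 1-a,\qquad t_2\mathbf 1-(s,0,\dots,0),\qquad t_3\mathbf 1-a',$$

where $\mathbf 1=(1,\dots,1)$ and the $t_i$ are integers in $[-5A,5A]$. These sets are antichains for $\sigma=e_{r'}$ with $r'\ne r$, so no other displacements occur. If the two joints have displacements $v$ and $v'$, the four conditions (5.1) read

$$t_1\ge A+\min_j(v_j+a_j),\qquad t_2\ge t_1+A-h,\qquad t_3\ge t_2+A-s+a'_1,\qquad \max_j(v'_j+a'_j)\ge t_3+A.$$

Their sum is

$$\min_j(v_j+a_j)\le\max_j(v'_j+a'_j). \tag{5.2}$$

Conversely, let $v,v'$ be integer vectors in $[-A,A]^d$ that satisfy (5.2). Making the first three conditions tight gives permitted values $t_i$ that satisfy the fourth.

Every joint will have $U_\lambda\subseteq[-2M,2M]^d$, and this whole box unless stated otherwise. By (a), its occupant has its displacement in the box. Setting $a_j=A$ then removes index $j$ from the left of (5.2), provided some other $|a_i|\le M$. Likewise $a'_j=-A$ removes $j$ from the right, provided some other $a'_i=0$. A rod can therefore impose exactly

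$$\min_{j\in J}\,(v_j+a_j)\le v'_{j'} \tag{5.3}$$

for any nonempty $J$, any $j'$, and any integers $|a_j|\le M$.

*Bars.* Along $e_1$ we have $v=u$. Each joint of a bar designates $u_1$ or $u_d$ as its number $z$, and the rods make these numbers nondecreasing. At a list point take $U_\lambda=\{t\mathbf 1: t\text{ in the list}\}$. This is an antichain for $\sigma=e_2$, so the number belongs to the list.

*Posts.* Along $e_r$ with $r\ge2$ we have $v_1=-u_1$ and $v_d=u_d$. At a joint on a bar, the post thus reads whichever of $-z$ and $z$ we wish, according to the designation. The other of $v_1,v_d$ is *spare*: the bar does not constrain it. At a joint on no bar, both are spare.

For a constraint $y+c\le y'$ we may assume that $y$ is read at the lower end, since the constraint is equivalent to $-y'+c\le -y$. The first rod adds $c$, and the remaining rods pass the result upward through spare coordinates to $y'$. Clamps are constraints of this form.

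For $\min(y,y'+c)\le y''$, the bars occur in the order $y,y',y''$. Pass $y$ up to the spare coordinate of the joint that reads $y'$. Take the minimum on the next rod by (5.3), and pass it on to $y''$.

For a table constraint we have $d\ge3$. At the joint where $\varphi(z)$ is to be read, designate $u_d$ and take

$$U_\lambda=\{(-\varphi(t),t,\dots,t):t\text{ in the list}\}.$$

The vector $\sigma=(1,-1,1,\dots,1)$ is none of the $\pm e_r$, and $U_\lambda$ is an antichain for it because $u_2=u_d=t$. Hence the post reads $v_1=\varphi(z)$. Treat $\psi(z')$ in the same way, and pass the first value up to the second. This proves condition 1.

Given a solution, put $z$ and $-z$ on the two bars of each variable. Give each spare coordinate the value being passed through it, or $0$ if there is none. These values are integers in $[-2M,2M]$, and every inequality (5.3) holds. So all sliders can be placed, which proves condition 2. Q.E.D.

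## 6. Application of the Technique to Other Convex Polygons

A polygon that is not a parallelogram has at least three edge directions. We use the third direction to add numbers.

THEOREM 6.1. *Let $K$ be a convex lattice polygon that is not a parallelogram. There is a constant $C$ such that for $k\ge CM$, every system of type L and range $M$ can be implemented.*

PROOF. *The lattice.* The polygon $B=K-K$ has at least six edges. Choose vertices $e_0,f$ of $B$ that maximize $|\det(e_0,f)|$. By bilinearity this is also the maximum over $B\times B$, so

$$\|\xi e_0+\eta f\|\ge\max(|\xi|,|\eta|)\qquad\text{for all real }\xi,\eta. \tag{6.1}$$

Let $\Lambda=\mathbb Ze_0+\mathbb Zf$. By (6.1), its nonzero points in $B$ are among $\pm e_0$, $\pm f$, and $\pm e_0\pm f$, and each of them is a vertex of $B$. A vertex of $B$ is a difference of points of $K$ in only one way, and those points are vertices. So Lemma 4.1 applies; let $\zeta$ be its constant.

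Since $e_0$ is a vertex, $B$ does not contain both $e_0+f$ and $e_0-f$. Replacing $f$ by $-f$ if necessary, assume $e_0-f\notin B$. If $e_0+f\in B$, let $F$ be the edge $[e_0,e_0+f]$. Otherwise let $F$ be an edge at $e_0$ that contains neither $f$ nor $-f$; one exists because $B$ is not a parallelogram. In both cases, $\|e\pm f\|>1$ for every $e\in F\setminus\{e_0\}$ close to $e_0$. For $e+f$ in the first case, this follows from (6.1).

*The functionals.* Let $\alpha,\beta_1,\beta_2$ be rational linear functionals whose maxima over $B$ are attained on $F$ and on the two edges at $f$, respectively. No two are parallel, so $\beta_2=s\beta_1+t\alpha$ with $s,t\ne0$. If $s<0$, then $t\alpha=\beta_2+|s|\beta_1$ would attain its maximum only at $f$, which is impossible. So $s>0$. Exchanging $\beta_1$ and $\beta_2$ if necessary makes $t>0$ as well. After positive rescaling,

$$\beta_2=\beta_1+\alpha. \tag{6.2}$$

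*A direction for lists.* Write $e_0=w^+-w^-$ with vertices $w^\pm$ of $K$. We need a rational vector $g$ with $\alpha(g)=1$, and a functional $\nu$ with $\nu(g)=0$, that have two properties. The maximum of $\nu$ over $K$ is attained at a single vertex $w\ne w^\pm$. The minimum is attained on a face whose centroid is not $w^\pm$.

If $w^-w^+$ is a diagonal of $K$, choose the direction of $g$ close to that of $e_0$ and parallel to no edge. If $w^-w^+$ is an edge, take $g$ parallel to it and let $\nu$ be minimal on it. The opposite face is then a vertex. Indeed, otherwise $B$ would have an edge parallel to $e_0$ and longer than $e_0$, and the determinant of its endpoints would exceed $|\det(e_0,f)|$ in absolute value.

Divide $\alpha,\beta_1,\beta_2$ by a suitable integer, and multiply $g$ by it. We may then assume that $g\in\mathbb Z^2$, and that $u\in\mathbb Z^2$ whenever $\alpha(u)$ and $\beta_1(u)$ are integers.

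*The rooms.* Enlarge the layout by a factor of $8$, and identify $(i,j)$ with $ie_0+jf$. The set $S$ contains all grid points on bars and posts. It also contains the following *pinned* points, for which $U_\lambda=\{0\}$:

- one point beyond each end of every post, extending the post;
- the two horizontal neighbors of every point of a post that has even $j$ and lies on no bar.

At a list point take $U_\lambda=\{tg:t\text{ in the list}\}$. At all remaining points take $U_\lambda=\{u:|\alpha(u)|,|\beta_1(u)|\le4M\}$. Every room is a union of lattice polygons, and hence of cells.

Give each unit step of an extended post a type, $1$ or $2$. At a point of the post with $8\mid j$, write $\tau_-$ and $\tau_+$ for the types of the steps below and above. Choose them so that $\tau_+-\tau_-\in\{0,\pm1\}$ is the coefficient with which the bar through that point enters the inequality of the post. The coefficient is $0$ if there is no such bar or it is not involved. The two coefficients are $-1$ for a left clamp and $+1$ for a right clamp.

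Between consecutive such points, the first type $\sigma$ and the last type $\tau$ are now prescribed. Use the eight types

$$\sigma,\ \sigma,\ 3-\sigma,\ 3-\sigma,\ 3-\tau,\ 3-\tau,\ \tau,\ \tau.$$

Each type occurs four times, and the type changes only at even $j$.

*The centers.* Fix a nondegenerate closed segment $J_0$ in the relative interior of $F$, within $\zeta/2$ of $e_0$. Choose it, together with $\epsilon\in(0,1/4)$, so that $\|e\pm f\|\ge1+\epsilon$ for all $e\in J_0$. Put $\epsilon'=\min(\zeta,\epsilon)/34$. For $\tau=1,2$, fix a nondegenerate closed segment $J_\tau$ within $\epsilon'$ of $f$, in the relative interior of the edge of $\beta_\tau$. Since $B$ has integer vertices, for large $k$ there are $e\in J_0$ and $f_\tau\in J_\tau$ with $ke,kf_\tau\in\mathbb Z^2$.

Give the point $(i,8j)$ the center $k(ie+4j(f_1+f_2))$. Define the other centers by letting a vertical step of type $\tau$ add $kf_\tau$ and a horizontal step add $ke$. This is consistent, because eight steps of a post add $4k(f_1+f_2)$.

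For two points of $S$ that differ by $(i,j)$, the centers differ by $k(ie+jf)$, up to an error of norm at most $(|j|+16)\epsilon'k$. Together with (6.1), this gives the first part of (4.1). It also shows that the centers are at least $(1+\epsilon/2)k$ apart unless the points are horizontally or vertically adjacent. By construction, the adjacent pairs in $S$ are exactly the steps of bars, the steps of extended posts, and the pinned horizontal neighbors of posts.

For large $C$ the second part of (4.1) holds too, and by (a) all displacements are $O(M)$. Hence only objects at adjacent points can overlap. Since $e,f_1,f_2$ stay a fixed distance from the vertices of $B$, the condition for disjoint interiors is linear:

$$\alpha(u')\ge\alpha(u)\ \text{ for a step to the right},\qquad \beta_\tau(u')\ge\beta_\tau(u)\ \text{ for an upward step of type }\tau. \tag{6.3}$$

*Verification.* The number at a point of a bar is $\alpha(u)$, and by (6.3) it is nondecreasing. At a list point, all vertices other than $w^\pm$ are free. By (a), $\nu(u)\ge0$. By (b), $u-u_0\in k(K-w)$ for some $u_0\in U_\lambda$. On $K-w$ the functional $\nu$ is negative except at $0$, and $\nu(u_0)=0$. Thus $u=u_0$, and the number belongs to the list.

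Now consider a full post, counting its pinned points among its rooms. Add the inequalities (6.3) over its steps. Both ends have displacement $0$, so (6.2) gives

$$\sum(\tau_+-\tau_-)\,\alpha(u)\le0,$$

where the sum is over the inner points. At odd $j$ the coefficient vanishes. At a point with two pinned horizontal neighbors, (6.3) gives $\alpha(u)=0$. What remains is the inequality of the post. This proves condition 1.

Given a solution, let $\alpha(u)$ be $z$ and $-z$ on the two bars of each variable, and $0$ elsewhere. Going up each post, choose $\beta_1(u)$ so that every step but the last is tight in (6.3). These values are integers of absolute value at most $4M$. The last step is satisfied because the inequality of the post holds. Take $u=zg$ at list points, and $\beta_1(u)=0$ at all other points off the posts. This proves condition 2. Q.E.D.

## 7. Lower Bounds for Approximation Schemes

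THEOREM 7.1. *For every shape $K$ considered here and every $\delta>0$, there are positive constants $c,k_0,l_0$ with the following property. Let $k\ge k_0$ and $l\ge l_0$. From a formula with $N\le cE(l,k)$ clauses one can construct, in time $(lk)^{O(1)}$, an area with $n=(lk)^{O(1)}$ cells and an integer $P$ such that:*

- *$\mathrm{OPT}=P$ if the formula is satisfiable;*
- *$\mathrm{OPT}<P/(1+1/l)$ if every assignment violates at least $\delta N$ clauses.*

PROOF. A lattice parallelogram is the image of the unit square under an integer affine map. That map takes a unit square to a union of $O(1)$ cells. Since condition 1 allows real translations, this case follows from that of the square.

Use type S for the square, type T for cubes with $d\ge3$, and type L for the other polygons. Put $m=\lfloor c_1l\rfloor$ and $b=\lfloor c_2\log k\rfloor$; for the square, replace $b$ by $\min(b,m)$. Choose $c_2$ so small that the range in Lemma 3.1 satisfies $CM\le k$. The constant $c_1$ is chosen below.

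For suitable $c,k_0,l_0$ we have $bm^{d-1}\ge cE(l,k)$. Taking disjoint copies of the formula, we may assume that it has between $bm^{d-1}/2$ and $bm^{d-1}$ clauses. Apply Lemma 3.1 and then Theorem 5.1 or 6.1. Let $P=O(m^d)$ be the number of rooms. If the formula is satisfiable, then $\mathrm{OPT}=P$ by condition 2 and Lemma 4.1.

Now take a packing of $P-s$ objects, which leaves $s$ rooms empty. If the bars and clamps of a variable are full, its first bar carries a single number from its list; assign that number to the variable. Assign the other variables arbitrary values from their lists. By condition 1, a constraint holds if its own post is full and the bars and clamps of its variables are full. Each empty room therefore spoils $O(1)$ constraints. Lemma 3.1 yields a truth assignment violating $O(bs)$ clauses.

In the second case of the theorem it follows that $s=\Omega(\delta m^{d-1})$. Hence $s\ge c_3\delta P/m$, where $c_3>0$ does not depend on $c_1$. Choosing $c_1<c_3\delta$ gives $\mathrm{OPT}<(1-1/l)P<P/(1+1/l)$. Q.E.D.

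To speak of two parameters at once, define a *regime* to be a sequence $(l_N,k_N)$, computable in time $2^{o(N)}$, such that

$$k_N\ge k_0,\qquad E(l_N,k_N)=\Theta(N),\qquad \log k_N=o(N).$$

The last condition excludes only sizes so large that $2^E$ can be absorbed into $n^{O(1)}$. Constant $k$, polynomial $k$, and $k=2^l$ all give regimes.

THEOREM 7.2. *Assume Gap-ETH, and fix any regime. No algorithm attains ratio $1+1/l_N$ on the instances with $k=k_N$, for all $N$, in time $2^{o(N)}n^{O(1)}$.*

PROOF. The definition implies $l_N\to\infty$ and $l_Nk_N=2^{o(N)}$. Given a formula with $N'$ clauses, choose $N=\Theta(N')$ with $N'\le cE(l_N,k_N)$. Theorem 7.1 and the supposed algorithm would then decide the gap problem in time $2^{o(N')}$. Q.E.D.

COROLLARY 7.3. *Assume Gap-ETH.*

(i) *For squares and all other lattice parallelograms, ratio $1+1/l$ cannot be attained in time $2^{o(l^2)}n^{O(1)}$.*

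(ii) *For every other convex lattice polygon, and for cubes with $d\ge3$, there is $\kappa>0$ such that for every sufficiently large fixed $l$, ratio $1+1/l$ cannot be attained in time $O(n^{\kappa l^{d-1}})$. In particular, there is no efficient scheme.*

PROOF. For (i), use the regime $l_N=\lceil\sqrt N\rceil$, $k_N=k_02^{l_N}$. For (ii), fix $l$ and apply Theorem 7.1 with $\log k=\Theta(N/l^{d-1})$. The construction time and $n$ are both $O(2^{C'N/l^{d-1}})$, with $C'$ independent of $l$. For small $\kappa$ and large $l$, the total time would be $O(2^{\delta N})$. Q.E.D.

*Remark.* Part (i) also applies to the model of [4], in which a polygonal domain is given by its vertices and translations are real. Enlarge our area by $1/4$ in the maximum norm. The result is a disjoint union of polygonal domains with $O(n)$ vertices in all, and these can be packed separately. Rounding positions to the nearest integer shows that OPT is unchanged. Under Gap-ETH, the exponent $O(l^2\log l)$ of [4] is therefore optimal up to its logarithmic factor.

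*Remark.* Two conclusions need weaker hypotheses. First, an unsatisfiable formula always gives $\mathrm{OPT}<P$, and for squares the area fits in a window of side $O(mk)$. Take $b=m$. The ordinary Exponential Time Hypothesis, with sparsification [10], then excludes an exact local algorithm for $lk\times lk$ windows running in time $2^{o(l^2)}n^{O(1)}$. Second, the W[1]-hard problem Grid Tiling [6] is a system of type T with polynomial range, and ratio $1+1/P$ decides whether $\mathrm{OPT}=P$. So the shapes in (ii) have no efficient scheme with computable $f$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

## 8. Conclusion

Under Gap-ETH, for the shapes treated here and $k\ge k_0$, shifting is optimal when it is combined with the better of two local algorithms. One is dynamic programming. The other, a reduction to 2-SAT, is available only for parallelograms, whose two edge directions keep every constraint monotone in two variables. A third edge direction allows addition, and a third dimension allows arbitrary tables. Either is enough to keep $l$ in the exponent of $n$.

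Our constructions use translations only, and they rely on holes in the area. It remains open whether the same exponents hold for areas without holes. It would also be interesting to determine the exponent for disks, for polytopes other than cubes in dimension three and above, and for squares that may be rotated.
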